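# Slightly Larger Prediction Sets Make Every VC Class Generalize Across Domains Under Every Monotone Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In set-valued domain generalization, a predictor should meet a performance criterion on most unseen domains while keeping its prediction sets small. Tsibulsky, Nevo and Shalit showed that uniform convergence over domains fails even for linear predictors and the recall criterion, and they recovered a guarantee for a family of Gaussian domains. We prove that no assumption on the domains is needed once the sets may be slightly larger. Nor does the form of the criterion matter, provided that enlarging the sets never makes it fail.

Suppose the learner can check the criterion on its training domains and can draw unlabeled inputs. If a member of a class of VC-dimension $d$ meets the criterion on all domains within a size budget, then $O((d\ln(e/\eta)+\ln(1/\delta))/\epsilon)$ training domains suffice to meet it exactly on a $1-\epsilon$ fraction of new domains, with confidence $1-\delta$ and extra size $\eta$. The worst-case number of domains is $(1+o(1))\,d\ln(1/\eta)/\epsilon$ as $\epsilon,\eta\to0$, and recall attains it. We also give guarantees when no hypothesis succeeds everywhere, and for arbitrary sequences of domains. Our predictors are unions of hypotheses, and no bounded number of hypotheses suffices in general.

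## 1 Introduction

A diagnostic model is trained on some patients and then used on others. Good average accuracy is not enough, because it can hide patients on whom the model fails badly. Tsibulsky et al. (2025) propose to treat each patient as a domain and to predict a small *set* of labels that meets a fixed performance target on as many unseen domains as possible. Their thesis is that sets can provide robustness that single labels cannot.

Their theory meets an obstacle. Uniform convergence of the fraction of failed domains is governed by a domain-level VC-dimension, and for the recall criterion this dimension is infinite already for linear predictors in the plane. They therefore restrict to linear predictors and to Gaussian domains with proportional covariances. This leaves open which hypothesis classes, domains and criteria allow generalization. It also leaves open whether predicting sets helps generalization at all.

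We answer both questions. A set predictor can hedge between many hypotheses by outputting their union. We show that in any VC class one can hedge between so many hypotheses that one of them is likely to suit the next domain, while their union is barely larger than any one of them. The argument never looks inside a domain or a loss function.

Our contributions are as follows.

- In **Section 3.1** we bound the expected number of failures on any sequence of domains, for any loss. If some hypothesis never fails, the bound is $(1+o(1))\,d\ln(1/\eta)$ at expected extra size $\eta$, however long the sequence is.
- In **Section 3.2** we deduce that every VC class is learnable under every monotone criterion, with no slack in the criterion.
- In **Section 3.3** we show that the number of domains is worst-case optimal in the realizable case, including its leading constant. For classes built from one classifier per label, the ordinary VC-dimension characterizes learnability.
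- In **Section 4** we give a second learner that uses only an exact empirical risk minimization (ERM) oracle.

## 2 Set-Valued Learning With General Criteria

### 2.1 Problem Setting

Let $\mathcal Y$ be a set of $K\ge2$ labels. We identify a set predictor $h:\mathcal X\to2^{\mathcal Y}$ with the set of pairs $\{(x,y):y\in h(x)\}$. Size is measured under an input distribution $\mu$. With $\nu=\mu\otimes\mathrm{Unif}(\mathcal Y)$, put
$$\mathrm{Size}(h)=\nu(h)=\tfrac1K\,\mathbb E_{X\sim\mu}|h(X)|.$$
The hypothesis class $\mathcal H$ has ordinary VC-dimension at most $d$, with $d\ge1$, as a family of subsets of $\mathcal X\times\mathcal Y$. If $\mathcal H=\mathcal G^{\mathcal Y}$ uses one binary classifier from $\mathcal G$ per label, we can take $d=K\cdot\mathrm{VC}(\mathcal G)$.

Domains $e$ are drawn from an arbitrary distribution $D$. For a loss $\mathcal L$ and a threshold $\gamma$, we use the performance indicator of Tsibulsky et al. and its mean:
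$$\mathbb 1(h,e)=\mathbb 1[\mathcal L(h,e)\ge\gamma],\qquad \mathrm{Fail}(h)=\mathbb E_{e\sim D}\,\mathbb 1(h,e).$$

The learner has two kinds of access.

1. It can evaluate $\mathbb 1(h,e)$ for $h\in\mathcal H$ and each training domain $e$. For a population loss, this is the infinite-sample idealization in Section 3 of Tsibulsky et al. One may instead let $e$ be a finite sample and $\mathcal L$ an empirical loss.
2. It can draw unlabeled inputs from $\mu$, independently of the training domains. We count these separately. If $\mu$ is the pooled marginal, each draw is one unlabeled input from a fresh domain.

We make the customary assumption that the sets and suprema below are measurable.

### 2.2 Learning Objective

**Definition 2.1.** A loss is *monotone* if $h\subseteq h'$ implies $\mathcal L(h',e)\le\mathcal L(h,e)$ for all $e$.

The recall loss $\mathcal L_{recall}(h,e)=\max_yP_e[y\notin h(X)\mid Y=y]$ is monotone. So are the losses that express the following requirements:

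- no example in the domain is missed;
- recall stays above a domain-specific target under every shift in a given family;
- each lesion of a patient has at least one flagged patch;
- the road segments predicted to be open contain a route to the destination.

For a size budget $s$, let $\mathcal H_s=\{h\in\mathcal H:\mathrm{Size}(h)\le s\}$, assumed nonempty, and let $\mathrm{OPT}_s=\inf_{h\in\mathcal H_s}\mathrm{Fail}(h)$.

**Definition 2.2.** An *$(\epsilon,\eta,\delta)$-learner* receives $s$ and, for every $D$ and $\mu$, outputs with probability at least $1-\delta$ a set predictor $\hat h$ with
$$\mathrm{Fail}(\hat h)\le\mathrm{OPT}_s+\epsilon,\qquad \mathrm{Size}(\hat h)\le s+\eta.$$
In the *realizable case* this is required only when some $h\in\mathcal H_s$ has $\mathrm{Fail}(h)=0$. The class is *learnable* if such learners exist, with finite sample sizes, for all $\epsilon,\eta,\delta\in(0,1)$.

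The learner and the benchmark face the same threshold $\gamma$. Training may be randomized and $\hat h$ may lie outside $\mathcal H$, but $\hat h$ is an ordinary deterministic set predictor.

### 2.3 Related Work

For linear predictors in $\mathbb R^p$ and their Gaussian domains, Tsibulsky et al. (2025, Theorem 3.7) use $O(K^2(p+\ln(K/\delta))/\epsilon^2)$ domains.

The closest assumption-free result is due to Dwork, Hu and Shao (2025). It concerns per-domain error probability, with a margin $\alpha$ between the benchmark's threshold and the learner's. From $m$ domains they obtain failure rate $O((d\ln(1/\alpha)\ln^2m+\ln(1/\delta))/m)$, and they show that a dependence on $\alpha$ is necessary. Dwork, Ghasemi and Hu (2026) reduce the number of labeled examples in that setting. For recall, a margin can be exchanged for size by randomizing each prediction. This exchange does not apply to deterministic predictors or to general monotone losses. Duchi et al. (2024) obtain multi-environment coverage by calibrating nested families of sets.

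Improper learning also overcomes a failure of uniform convergence in adversarial robustness (Montasser et al., 2019; Montasser, 2026; Hanneke and Shaeiri, 2026). There, a training example dictates the label of every point in its perturbation set. Our domains need not dictate any prediction. Raman et al. (2023) rule out proper learning for a thresholded probability loss, and Theorem 3.3(b) is in the same spirit.

One route to our goal would be a short list of small sets such that each hypothesis lies inside one of them. Such lists exist for halfspaces (Braverman et al., 2021). For countable VC classes they exist with a length that depends on the class and the measure (Adams and Nobel, 2012). No bound in terms of $d$ and $\eta$ is possible, as the known example of a projective plane of order $q$ shows. Its lines have VC-dimension 2. By Chebyshev's inequality, a set with at most half of the points contains at most a $2/(q+1)$ fraction of the lines.

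Our proofs borrow several tools. We use exponential weights (Littlestone and Warmuth, 1994; Freund and Schapire, 1997), and we telescope an entropy over unlabeled points, as in Haussler et al. (1994). Hanneke (2012) and Goel et al. (2023) control disagreement through randomly shattered sets. The latter study abstention when each round presents a single labeled point. The perturbation in Section 4 follows Kalai and Vempala (2005), Block et al. (2022) and Haghtalab et al. (2022). Our new step is to output *all tied leaders*, so that one potential controls both failures and size for an arbitrary loss.

## 3 Generalization Bounds

Our learners select a nonempty subfamily $V\subseteq\mathcal H$ and predict its union. Write
$$U_V=\bigcup_{h\in V}h,\qquad I_V=\bigcap_{h\in V}h,\qquad \mathrm{Width}(V)=\nu(U_V\setminus I_V).$$
We say that $V$ fails on $e$ if all its members do. Accordingly, put $\mathbb 1(V,e)=\min_{h\in V}\mathbb 1(h,e)$ and $\mathrm{Fail}(V)=\mathbb E_e\mathbb 1(V,e)$. For a monotone loss and any $h\in V$,
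$$\mathbb 1(U_V,e)\le\mathbb 1(V,e),\qquad \mathrm{Size}(U_V)\le\mathrm{Size}(h)+\mathrm{Width}(V).\tag{1}$$
This is our only use of monotonicity. It remains to find a narrow family that rarely fails.

### 3.1 Arbitrary Losses and Arbitrary Sequences of Domains

Given domains $e_1,\dots,e_t$, let $M_t(h)=\sum_{i\le t}\mathbb 1(h,e_i)$. For a parameter $\tau\in(0,\infty]$, give $h$ the weight $(1+\tau)^{-M_t(h)}$. When $\tau=\infty$ this means $\mathbb 1[M_t(h)=0]$. For $\eta\in(0,1]$ put
$$N=d\Big\lceil\frac4\eta\ln\frac e\eta\Big\rceil,\qquad \Delta(\eta)=d\ln\Big(\frac{5e}\eta\ln\frac e\eta\Big).$$
Note that $\Delta(\eta)\le3d\ln(e/\eta)$, and that $\Delta(\eta)=(1+o(1))\,d\ln(1/\eta)$ as $\eta\to0$.

**Algorithm 1.**

1. Draw $n$ uniformly from $\{0,\dots,N-1\}$, and draw $z_1,\dots,z_n\sim\nu$.
2. Partition $\mathcal H$ into *cells* according to which of these points each hypothesis contains.
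3. The weight of a cell is the largest weight of a member. The members attaining it are its *leaders*.
4. Draw a cell with probability proportional to its weight. Return the family $V_t$ of all its leaders.

**Theorem 3.1.** *Let $\mathcal H$ have VC-dimension at most $d$. For every loss, every $\mu$, every fixed sequence $e_1,\dots,e_T$ and every finite $\tau>0$,*
$$\mathbb E\,\mathrm{Width}(V_t)\le\eta\qquad(0\le t\le T),$$
$$\sum_{t=1}^T\mathbb E\,\mathbb 1(V_{t-1},e_t)\le\Big(1+\frac\tau2\Big)\min_{h\in\mathcal H}M_T(h)+\Big(1+\frac1\tau\Big)\Delta(\eta).$$
*If $\min_hM_T(h)=0$, then $\tau=\infty$ gives the same width bound and at most $\Delta(\eta)$ expected failures.*

The proof is in Appendix A.1. It follows the total weight of the cells in two directions. A new domain on which the output is likely to fail decreases this total. A new unlabeled point on which the leaders are likely to disagree increases it. Sauer's lemma limits both movements.

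The theorem gives a precise form to the thesis that sets help. Let $\mathcal H$ consist of single-label classifiers, judged by any loss, and suppose one of them never fails. Then the predictors $U_{V_t}$ output at most $1+K\eta$ labels on average. In expectation, they contain a classifier that suits the next domain in all but $\Delta(\eta)$ rounds.

### 3.2 Learning Without Restrictions on the Domains

**Theorem 3.2.** *Let $\mathcal H$ have VC-dimension at most $d$, let $\mathcal L$ be any monotone loss, and let $\gamma$ be any threshold.*

*(a) In the realizable case there is an $(\epsilon,\eta,\delta)$-learner that uses*
$$O\Big(\frac{d\ln(e/\eta)+\ln(1/\delta)}{\epsilon}\Big)$$
*training domains. For fixed $\delta$ and $\eta\to0$, it suffices to use $(1+o(1))\,d\ln(1/\eta)/\epsilon$ domains.*

*(b) In general there is an $(\epsilon,\eta,\delta)$-learner that uses*
$$O\Big(\frac{d\ln(e/(\eta\epsilon))+\ln(1/\delta)}{\epsilon^2}\Big)$$
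*training domains.*

*The constants are universal. The number of unlabeled inputs is polynomial in $d$, $1/\eta$ and $\ln(e/\delta)$, and in (b) also in $1/\epsilon$.*

The proof is in Appendix A.2.

For linear predictors in $\mathbb R^p$, part (a) gives $O((Kp\ln(e/\eta)+\ln(1/\delta))/\epsilon)$ domains with no Gaussian assumption. The theorem applies equally to any neural architecture of finite VC-dimension. Part (b) solves the objective posed by Tsibulsky et al., which is to minimize the fraction of failed domains, at any prescribed size budget.

### 3.3 Optimality and a Characterization

**Theorem 3.3.** *Let $K=2$ and $\gamma\in(0,1/2]$, and use the recall loss. For each $d\ge1$ there is a class $\mathcal H$ of VC-dimension $d$, consisting of linear set predictors on a subset of $\mathbb R^{2d+2}$, with the following properties. Both hold even if $\mu$ is the pooled marginal and is known to the learner.*

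*(a) For $\epsilon,\xi\in(0,1/4]$ and $\eta\in(0,1)$, every $(\epsilon,\eta,1/2)$-learner for the realizable case needs at least*
$$(1-2\xi-\epsilon)\,\frac d\epsilon\,\ln\frac{\xi^2\gamma}{32\eta}$$
*training domains.*

*(b) Let $d=1$ and fix any $m$ and $r$. For every learner that uses $m$ domains and outputs a union of at most $r$ members of $\mathcal H$, there is a realizable instance on which $\mathrm{Fail}(\hat h)\ge0.99$ with probability at least $0.99$.*

The proof is in Appendix A.3.

Take $\xi=1/\ln(1/\eta)$ and compare with Theorem 3.2(a). For fixed $\delta\le1/2$, the realizable domain complexity, in the worst case over classes and monotone criteria, is
$$(1+o(1))\,\frac{d\ln(1/\eta)}{\epsilon}\qquad\text{as }\epsilon,\eta\to0.$$
So with no extra size, no finite number of domains suffices in general. Once extra size is allowed, the amount needed decays exponentially in the number of domains.

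**Theorem 3.4.** *For $\mathcal H=\mathcal G^{\mathcal Y}$, the following are equivalent.*

1. *$\mathcal G$ has finite VC-dimension.*
2. *$\mathcal H$ is learnable for every monotone loss and every threshold.*
3. *$\mathcal H$ is learnable in the realizable case for the recall loss at some threshold $\gamma\in(0,1)$.*

The proof is in Appendix A.4. The domain-level VC-dimension characterizes uniform convergence (Tsibulsky et al., 2025, Theorem 3.4). Learnability over unrestricted domains is characterized by the ordinary one.

## 4 A Method Based on Empirical Risk Minimization

Algorithm 1 may enumerate $e^{\Delta(\eta)}$ cells. The next learner avoids this, at the price of a worse dependence on $\eta$.

**Algorithm 2.** Fix an integer $N\ge1$. Draw $n$ uniformly from $\{0,\dots,N-1\}$, points $z_1,\dots,z_n\sim\nu$, and independent uniform signs $\sigma_1,\dots,\sigma_n$. Return the family $V_t$ of all minimizers over $\mathcal H$ of
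$$F_{t,n}(h)=M_t(h)+\sum_{i\le n}\sigma_i\mathbb 1[z_i\in h].$$

The union never has to be listed. Since $F_{t,n}$ is integer-valued, a label $y$ belongs to $U_{V_t}(x)$ exactly when
$$\min_h\big(F_{t,n}(h)-\mathbb 1[y\in h(x)]\big)<\min_hF_{t,n}(h).$$
After one initial oracle call, a prediction therefore takes one call per label.

Let $R_N=\mathbb E\sup_{h\in\mathcal H}\sum_{i\le N}\sigma_i\mathbb 1[z_i\in h]$ be the unnormalized Rademacher complexity.

**Theorem 4.1.** *For every class, every loss and every fixed sequence $e_1,\dots,e_T$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Width}(V_t)\le\frac{2R_N}N,\qquad \sum_{t=1}^T\mathbb E\,\mathbb 1(V_{t-1},e_t)\le\min_hM_T(h)+R_N.$$
*In particular, let the loss be monotone and the VC-dimension at most $d$. Run the algorithm over $\mathcal H_s$ on the first $t$ of $m$ i.i.d. domains, with $t$ uniform in $\{0,\dots,m-1\}$. For a suitable $N=O(d/\eta^2)$,*
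$$\mathbb E\,\mathrm{Size}(U_{V_t})\le s+\eta,\qquad \mathbb E\,\mathrm{Fail}(U_{V_t})\le\mathrm{OPT}_s+O\Big(\frac d{\eta m}\Big).$$

The proof is in Appendix A.5. If $\mu$ is unknown, $\mathcal H_s$ can be approximated as in Step 1 of Appendix A.2.

## 5 Limitations

These results are statistical. Exact ERM can be computationally hard, and we make no claim about gradient-based approximations. Size is controlled on average under $\mu$, not on each domain. We prove a matching lower bound only in the realizable case, and we do not optimize the number of unlabeled inputs.

## Appendix A Proofs

Throughout, $C$ is a universal constant that may change between occurrences. We use three standard facts about a class of VC-dimension at most $d$ (see Vershynin, 2018, Section 8.3).

- It has at most $(eN/d)^d$ traces on $N\ge d$ points (Sauer's lemma).
- Its Rademacher complexity satisfies $R_N\le C\sqrt{dN}$.
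- Consequently, by the bounded differences inequality, $C(d+\ln(1/\delta))/\eta^2$ samples estimate the measures of all its members within $\eta$, with probability at least $1-\delta$.

### A.1 Proof of Theorem 3.1

Draw $z_1,\dots,z_N$ in advance. Let $W_{t,n}$ be the total weight, after $t$ domains, of the cells defined by $z_1,\dots,z_n$. It is positive under the hypotheses of the theorem. Let $V_{t,n}$ denote the output for a given $n$.

By Sauer's lemma there are never more than $e^B$ cells, where $B=d\ln(eN/d)$. We first check that
$$B\le\Delta(\eta),\qquad \frac B{N\ln2}\le\eta.\tag{2}$$
Put $u=\ln(e/\eta)\ge1$. Then $4u/\eta\le N/d\le5u/\eta$, which gives the first inequality. The function $x\mapsto\ln(ex)/x$ decreases on $[1,\infty)$, so
$$\frac BN\le\eta\,\frac{u+\ln(4u)}{4u}\le\eta\Big(\frac14+\frac1e\Big)<\eta\ln2.$$

**Adding an unlabeled point.** Fix $t$. The point $z_{n+1}$ splits each cell into at most two parts. At least one part contains a leader of the old cell, and so inherits its weight. If the old leaders disagree on $z_{n+1}$, both parts inherit that weight. Hence
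$$W_{t,n+1}\ge(1+a_n)W_{t,n},$$
where $a_n\in[0,1]$ is the probability, over the choice of cell, that the members of $V_{t,n}$ disagree on $z_{n+1}$.

The point $z_{n+1}$ is independent of $V_{t,n}$, so $\mathbb E a_n=\mathbb E\,\mathrm{Width}(V_{t,n})$. Also, $W_{t,0}$ is the largest weight in $\mathcal H$, so $W_{t,N}\le e^BW_{t,0}$. Using $\ln(1+a)\ge a\ln2$ on $[0,1]$, we get
$$\ln2\sum_{n=0}^{N-1}\mathbb E\,\mathrm{Width}(V_{t,n})\le\mathbb E\ln\frac{W_{t,N}}{W_{t,0}}\le B.$$
Dividing by $N\ln2$ and applying (2) proves the width bound.

**Adding a domain.** Now fix $n$ and $z_1,\dots,z_n$, and consider the effect of $e_t$ on one cell. If some leader succeeds on $e_t$, the weight of the cell is unchanged. If all leaders fail, their weights are divided by $1+\tau$. Every other member already had at least one more failure than the leaders, so the weight of the cell is then divided by exactly $1+\tau$.

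Let $f_t$ be the probability, over the choice of cell, that $V_{t-1,n}$ fails on $e_t$. We have shown that
$$W_{t,n}=\Big(1-\frac\tau{1+\tau}f_t\Big)W_{t-1,n}.$$
Put $M^*=\min_hM_T(h)$. Then $W_{0,n}\le e^B$ and $W_{T,n}\ge(1+\tau)^{-M^*}$. Taking logarithms and using $\ln(1-x)\le-x$ gives
$$\frac\tau{1+\tau}\sum_{t=1}^Tf_t\le B+M^*\ln(1+\tau).$$
Since $(1+\tau)\ln(1+\tau)\le\tau+\tau^2/2$, it follows that
$$\sum_{t=1}^Tf_t\le(1+1/\tau)B+(1+\tau/2)M^*.$$
If $\tau=\infty$ and $M^*=0$, then $W_{t,n}=(1-f_t)W_{t-1,n}$ and $W_{T,n}\ge1$, so $\sum_tf_t\le B$. Averaging over $n$ and the points, and using (2), completes the proof. ∎

### A.2 Proof of Theorem 3.2

Let $\xi\in(0,1/2]$ be a parameter, and put
$$\delta'=\delta/6,\qquad \Lambda=\ln\frac e{\xi\delta},\qquad \Delta=\Delta(\xi\eta/16).$$
The learner uses $m$ domains for fitting and $k$ for validation.

We need two concentration bounds. Let $x_t\in[0,1]$ be finitely many adapted random variables, with conditional means $p_t$ given the past. Each of the following holds with probability at least $1-\beta$:
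$$\sum x_t\le(1+\xi)\sum p_t+\frac{\ln(1/\beta)}\xi,\qquad \sum p_t\le(1+\xi)\Big(\sum x_t+\frac{\ln(1/\beta)}\xi\Big).\tag{3}$$
To see this, iterate $\mathbb E[e^{\pm\xi x_t}\mid\text{past}]\le\exp((e^{\pm\xi}-1)p_t)$ and apply Markov's inequality. Then use $e^\xi-1\le\xi+\xi^2$ and $1-e^{-\xi}\ge\xi/(1+\xi)$.

**Step 1: impose the budget.** Use unlabeled points to estimate all sizes in $\mathcal H$ within $\eta/8$, with probability at least $1-\delta'$. Let $\mathcal H'$ consist of the hypotheses whose estimate is at most $s+\eta/8$. We condition on these points and assume the estimates are accurate. Then
$$\mathcal H_s\subseteq\mathcal H'\subseteq\mathcal H_{s+\eta/4}.$$

**Step 2: a random family that is good on average.** Draw $e_1,\dots,e_m\sim D$. Run Algorithm 1 over $\mathcal H'$ with width parameter $\xi\eta/16$, and let $V=V_t$ for $t$ uniform in $\{0,\dots,m-1\}$. Use $\tau=\infty$ in case (a) and $\tau=\xi$ in case (b).

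Let $x_t$ be the probability, over the algorithm's randomness, that $V_{t-1}$ fails on $e_t$. This is a function of $e_1,\dots,e_t$. Its conditional mean is $p_t=\mathbb E[\mathrm{Fail}(V_{t-1})\mid e_1,\dots,e_{t-1}]$. Therefore
$$F:=\mathbb E[\mathrm{Fail}(V)\mid e_1,\dots,e_m]=\frac1m\sum_{t=1}^mp_t.$$

In case (a), Theorem 3.1 gives $\sum x_t\le\Delta$ almost surely. By (3), with probability at least $1-\delta'$,
$$F\le(1+\xi)\frac\Delta m+\frac{C\Lambda}{\xi m}.\tag{4}$$

In case (b), fix $h^*\in\mathcal H_s$ with $\mathrm{Fail}(h^*)\le\mathrm{OPT}_s+1/m$. The first inequality in (3) bounds $M_m(h^*)$. Theorem 3.1 then bounds $\sum x_t$, and the second inequality in (3) bounds $\sum p_t$. With probability at least $1-2\delta'$,
$$F\le(1+\xi)^3\,\mathrm{OPT}_s+\frac{C(\Delta+\Lambda)}{\xi m}.\tag{5}$$

**Step 3: draw candidates.** Condition on $e_1,\dots,e_m$. The width bound of Theorem 3.1 holds for this fixed sequence. By Markov's inequality,
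$$P[\mathrm{Width}(V)>\eta/4]\le\frac\xi4,\qquad P[\mathrm{Fail}(V)>(1+\xi)F]\le\frac1{1+\xi}\le1-\frac\xi2.$$
Call $V$ *good* if neither event occurs. This has probability at least $\xi/4$. Draw $J=\lceil(4/\xi)\ln(1/\delta')\rceil$ independent copies of $V$, using the same domains. With probability at least $1-\delta'$, one of them is good. By (1), its union has size at most $s+\eta/2$.

**Step 4: select a candidate.** With fresh unlabeled points, estimate the sizes of the $J$ unions within $\eta/4$, with probability at least $1-\delta'$. Discard the candidates whose estimate exceeds $s+3\eta/4$. The good candidate remains, and every remaining union has size at most $s+\eta$.

Choose the remaining candidate $\hat V$ that fails least often on $k$ fresh domains, and output $\hat h=U_{\hat V}$. Apply both inequalities in (3) to every candidate, with $\beta=\delta'/(2J)$. Since $\ln(2J/\delta')\le C\Lambda$, with probability at least $1-\delta'$,
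$$\mathrm{Fail}(\hat h)\le\mathrm{Fail}(\hat V)\le(1+\xi)^3F+\frac{C\Lambda}{\xi k}.\tag{6}$$
The exceptional events in Steps 1–4 have total probability at most $6\delta'=\delta$.

**Step 5: choose the parameters.** In case (a), (4) and (6) give
$$\mathrm{Fail}(\hat h)\le(1+\xi)^4\frac\Delta m+\frac{C\Lambda}\xi\Big(\frac1m+\frac1k\Big).$$
This is at most $\epsilon$ for
$$k=\Big\lceil\frac{2C\Lambda}{\xi^2\epsilon}\Big\rceil,\qquad m=\max\Big\{k,\Big\lceil\frac{(1+\xi)^4\Delta}{(1-\xi)\epsilon}\Big\rceil\Big\}.$$
The choice $\xi=1/2$ gives the first bound in (a). For fixed $\delta$ and $\eta\to0$, the choice $\xi=(\ln(1/\eta))^{-1/4}$ gives $m+k=(1+o(1))\,d\ln(1/\eta)/\epsilon$.

In case (b), let $\xi$ be a small constant multiple of $\epsilon$, and let $m=k=\lceil C(\Delta+\Lambda)/\epsilon^2\rceil$. Then (5) and (6) give $\mathrm{Fail}(\hat h)\le\mathrm{OPT}_s+\epsilon$.

The number of unlabeled points is $O((d+\Lambda)/\eta^2)+JN$, where $N$ corresponds to width $\xi\eta/16$. This is polynomial, as claimed. ∎

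### A.3 Proof of Theorem 3.3

**The class.** Let $\mathcal Y=\{1,2\}$. Let $\mathcal X$ consist of two points $a,b$ and $d$ infinite blocks $\{x_{ij}:j\in\mathbb N\}$, for $i\in[d]$. For $\mathbf j\in\mathbb N^d$ put
$$h_{\mathbf j}=\{(a,1),(b,2)\}\cup\{(x_{ij_i},1):i\in[d]\}.$$
These hypotheses shatter one label-1 pair from each block, and none of them contains two pairs from one block. So the VC-dimension is $d$.

To represent them linearly, take $d$ orthogonal planes in $\mathbb R^{2d}$ and distinct unit vectors $u_{ij}$ in the $i$th plane. Embed
$$a=(0,1,\mathbf 0),\qquad b=(0,-1,\mathbf 0),\qquad x_{ij}=(1,0,u_{ij}).$$
Then $y\in h_{\mathbf j}(x)$ exactly when $\langle\theta_y,x\rangle\ge0$, where $\theta_1=(-1,1,\sum_iu_{ij_i})$ and $\theta_2=(-1,-1,\mathbf 0)$.

**The domains.** Fix an integer $q\ge2$ and $p\in(0,1)$, and put $w=\gamma/(2q)$. Choose a hidden target $\mathbf j^*$ uniformly from $[q]^d$.

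To draw a domain, choose a block $i$ uniformly. Choose $S\subseteq[q]$ by including $j_i^*$, and including each other index independently with probability $1-p$. The two labels are equally likely, and
$$P_e(\cdot\mid Y=1)=(1-\gamma)\delta_a+w\sum_{j\in S}\delta_{x_{ij}}+(\gamma-w|S|)\delta_b,$$
$$P_e(\cdot\mid Y=2)=w\sum_{j\in[q]\setminus S}\delta_{x_{ij}}+\big(1-w(q-|S|)\big)\delta_b,$$
where $\delta_x$ is the point mass at $x$.

The marginal of $X$ does not depend on $S$. Hence the pooled marginal $\mu$ does not depend on $\mathbf j^*$. With $v=\gamma/(8q)$, we have $\nu(x_{ij},1)=v/d$ for $j\le q$, and $\nu(b,1)\ge1/4$. Take the budget
$$s=\nu(a,1)+\nu(b,2)+v=\mathrm{Size}(h_{\mathbf j^*}).$$
On every domain, the target misses label 1 with probability $\gamma-w$ and label 2 with probability at most $\gamma/2$. The instance is therefore realizable.

Two facts about an arbitrary predictor follow from the definitions.

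- If it omits $(a,1)$ or $(b,2)$, it fails on every domain.
- If it omits $(b,1)$ and every $(x_{ij},1)$ with $j\in S$, it fails on the domain $(i,S)$.

**The target is hard to guess.** Suppose $m_i$ training domains belong to block $i$. The posterior of $j_i^*$ is uniform on the intersection of their sets $S$. This intersection has $1+Q$ elements, where $Q\sim\mathrm{Bin}(q-1,(1-p)^{m_i})$. Given $m_i$, any single guess is therefore correct with probability at most
$$\mathbb E\frac1{1+Q}\le\frac1{q(1-p)^{m_i}}.$$
Averaging over $m_i\sim\mathrm{Bin}(m,1/d)$ gives
$$P[\text{the guess equals }j_i^*]\le\frac1q\Big(1+\frac p{d(1-p)}\Big)^m\le\frac1q\exp\frac{mp}{d(1-p)}.\tag{7}$$

**Part (a).** We may assume $\eta<\xi^2\gamma/32$, since otherwise the bound is not positive. Set
$$p=\frac\epsilon{1-2\xi}\le\frac12,\qquad q=\Big\lfloor\frac{\xi\gamma}{8\eta}\Big\rfloor.$$
Then $q\ge16$, $q\ge\xi\gamma/(16\eta)$ and $\eta\le\xi v$.

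Consider an output with $\mathrm{Fail}(\hat h)\le\epsilon$ and $\mathrm{Size}(\hat h)\le s+\eta$. It contains $(a,1)$ and $(b,2)$. It omits $(b,1)$, because $1/4>v+\eta$. Let $k_i$ be the number of $j\le q$ with $(x_{ij},1)\in\hat h$. The size bound gives $\frac1d\sum_ik_i\le1+\xi$.

Let $f_0$ and $f_2$ be the fractions of blocks with $k_i=0$ and $k_i\ge2$. Let $f_{\rm right}$ and $f_{\rm wrong}$ be the fractions with $k_i=1$ in which the chosen index is, or is not, $j_i^*$. The size and failure bounds give
$$f_2\le f_0+\xi,\qquad f_0+pf_{\rm wrong}\le\epsilon.$$
Since $p\le1/2$,
$$1-f_{\rm right}=f_0+f_2+f_{\rm wrong}\le2f_0+f_{\rm wrong}+\xi\le\frac\epsilon p+\xi=1-\xi.$$
The learner succeeds with probability at least $1/2$, so $\mathbb Ef_{\rm right}\ge\xi/2$. On the other hand, (7) bounds $\mathbb Ef_{\rm right}$ from above. Thus
$$m\ge\frac{d(1-p)}p\ln\frac{\xi q}2\ge(1-2\xi-\epsilon)\,\frac d\epsilon\,\ln\frac{\xi^2\gamma}{32\eta}.$$

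**Part (b).** Choose $p<1$ with $p^r\ge0.99$. A union of at most $r$ hypotheses selects at most $r$ indices in the single block, and it omits $(b,1)$. By (7), for large $q$ these indices include $j_1^*$ with probability at most $0.01$. When they do not, a new set $S$ avoids all of them with probability at least $p^r$, and the union then fails. ∎

### A.4 Proof of Theorem 3.4

Statement 1 implies statement 2 by Theorem 3.2, and statement 2 implies statement 3. It remains to show that statement 3 fails when $\mathcal G$ has infinite VC-dimension.

Suppose that a learner with $\epsilon=\eta=\delta=1/20$ uses $m\ge1$ domains. Take $10mK$ points shattered by $\mathcal G$, and divide them into $10m$ groups of $K$ points. Label each group by an independent, uniformly random bijection with $\mathcal Y$. A domain is the uniform distribution on the labeled points of a uniformly chosen group.

The pooled marginal is uniform, whatever the labeling. Some member of $\mathcal G^{\mathcal Y}$ predicts exactly the true label at each point, so the instance is realizable with $s=1/K$.

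Replace the output by the empty set whenever its size exceeds $s+\eta$. The resulting predictor succeeds on a new domain with overall probability at least $(19/20)^2>0.9$.

Success requires containing all $K$ labeled pairs of the new group. If that group was not seen in training, its labeling is independent of the output. The probability of success is then at most the fraction of the group's $K^2$ possible pairs that the output contains. Averaged over all groups, this fraction equals the size of the output. The new group was seen with probability at most $1/10$. So the overall probability of success is at most $1/10+1/K+1/20\le0.65$, a contradiction. ∎

### A.5 Proof of Theorem 4.1

Let $V_{t,n}$ be the family of minimizers of $F_{t,n}$, and put $\phi(t,n)=\mathbb E\min_hF_{t,n}(h)$. The perturbation has mean zero at each fixed $h$, and $R_n\le R_N$ for $n\le N$. Hence
$$\min_hM_t(h)-R_N\le\phi(t,n)\le\min_hM_t(h).\tag{8}$$

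**Adding an unlabeled point.** Write $V=V_{t,n}$ and $z=z_{n+1}$. Evaluate $F_{t,n+1}$ on the members of $V$. If $\sigma_{n+1}=1$, the minimum rises by at most $\mathbb 1[z\in I_V]$. If $\sigma_{n+1}=-1$, it falls by at least $\mathbb 1[z\in U_V]$. Therefore
$$\phi(t,n)-\phi(t,n+1)\ge\tfrac12\,\mathbb E\,\mathrm{Width}(V_{t,n}).$$
Summing over $n<N$ and using (8) gives the width bound.

**Adding a domain.** The objective is integer-valued. So adding $e_t$ raises its minimum by 1 if all minimizers fail on $e_t$, and leaves the minimum unchanged otherwise. By (8), for every $n$,
$$\sum_{t=1}^T\mathbb E\,\mathbb 1(V_{t-1,n},e_t)=\phi(T,n)-\phi(0,n)\le\min_hM_T(h)+R_N.$$

**Independent domains.** Each $e_t$ is independent of $V_{t-1}$, so $\mathbb E\,\mathbb 1(V_{t-1},e_t)=\mathbb E\,\mathrm{Fail}(V_{t-1})$. Moreover, $\mathbb E\min_{h\in\mathcal H_s}M_m(h)\le m\,\mathrm{OPT}_s$. Let $C$ be the constant in $R_N\le C\sqrt{dN}$, and take $N=\lceil4C^2d/\eta^2\rceil$. Then $2R_N/N\le\eta$ and $R_N=O(d/\eta)$. Dividing the failure bound by $m$ and applying (1) completes the proof. ∎
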